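\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}

\def\eps{\varepsilon}
\def\bs{\boldsymbol}
\def\hat{\widehat}
\def\Ex{\mathop{\mathrm{I\!E}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\beps}{\bs{\eps}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}
\newcommand{\be}{\bs{e}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bH}{\bs{H}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\begin{document}

\begin{center}
\textbf{\Large Ranks of Errors and Residuals: Two Short Proofs}

\medskip
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
When units are ranked by their least squares residuals, the result differs from the ranking by the unobservable errors. For Gaussian errors, D\"umbgen (2016) found an exact formula for the second moments of these rank differences and deduced from it an approximation in terms of the hat matrix. We give short, self-contained proofs of both theorems. In particular, the approximation turns out not to require the exact formula: Since residuals and fitted values are independent, it comes down to integrating a nearly constant density over a small random rectangle. This argument explains the constant in the approximation and yields a sharper remainder, too.
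\end{abstract}

%=====================
\section{Introduction}
%=====================

Suppose that the performances of $n$ units, for instance hospitals, are adjusted for external factors by means of a linear model. The quantities of interest are then the errors $\eps_1,\ldots,\eps_n$, but only the residuals $\hat{\eps}_1,\ldots,\hat{\eps}_n$ are available. How much does this substitution disturb the ranking of the units?

D\"umbgen (2016) answers this question for Gaussian errors with two theorems. The first one expresses the second moments of the ranking errors as a double sum of arcsines. It rests on a lemma characterising ties among residuals and a lemma on Gaussian quadrant probabilities. The second theorem gives the leading term when all leverages are small. It is derived from the first one via a H\"older bound for the arcsine and an expansion of four arcsines in three small variables, in which several first order terms cancel. We are not aware of other proofs.

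The present note proves the two theorems separately and without auxiliary lemmas. For the exact formula we shorten the original route: Ties are excluded by one application of the Cauchy--Schwarz inequality, and the use of signs makes the computation of quadrant probabilities unnecessary. For the approximation we take a different route. We condition on the fitted values, and then neither the exact formula nor any arcsine or discussion of ties is needed.

The decomposition into pairwise comparisons, the separate treatment of $O(n)$ exceptional index pairs and the final summation are taken from D\"umbgen (2016). The sign identity \eqref{eq:signs} below is due to Sheppard (1899) and is also known as Grothendieck's identity. We include its standard geometric proof, cf.\ Goemans and Williamson (1995); for an early application to ranks see Moran (1948). Integrating a density over a small rectangle to count sign changes is familiar from the work of Rice (1945) on zeros of random functions.

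Section~\ref{sec:Results} contains the statements and an example. All proofs are given in Section~\ref{sec:Proofs}.

%=============================================
\section{Ranking errors in the Gaussian model}
\label{sec:Results}
%=============================================

Let $n \ge 2$, and let $\beps = (\eps_i)_{i=1}^n$ have independent components with distribution $\mathcal{N}(0,\sigma^2)$, $\sigma > 0$. In a correctly specified linear model the residual vector equals
\[
	\hat{\beps} \ = \ \bG\beps \quad\text{with}\quad \bG \ := \ \bs{I} - \bH ,
\]
where the hat matrix $\bH = \bH^\top = \bH^2$ is the orthogonal projection onto the model space. We compare the ranks
\[
	R_i \ := \ \sum_{k=1}^n 1_{[\eps_k \le \eps_i]}
	\quad\text{and}\quad
	\hat{R}_i \ := \ \sum_{k=1}^n 1_{[\hat{\eps}_k \le \hat{\eps}_i]} .
\]
With the standard basis $\be_1,\ldots,\be_n$ of $\R^n$ and Kronecker's symbol $\delta_{ij}$, put
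\begin{align*}
	\Delta_{k\ell,ij} \ &:= \ (\be_k - \be_i)^\top (\be_\ell - \be_j)
		\ = \ \delta_{k\ell} + \delta_{ij} - \delta_{kj} - \delta_{i\ell} , \\
	H_{k\ell,ij} \ &:= \ (\be_k - \be_i)^\top \bH (\be_\ell - \be_j)
		\ = \ H_{k\ell} + H_{ij} - H_{kj} - H_{i\ell} .
\end{align*}

\paragraph{Exact moments.}
We use the abbreviation
\begin{align*}
	\Psi(d,x,y,z) \ := \
	& \arcsin \Bigl( \frac{d}{2} \Bigr)
		+ \arcsin \Bigl( \frac{d - x}{\sqrt{(2 - y)(2 - z)}} \Bigr) \\
	& - \ \arcsin \Bigl( \frac{d - x}{\sqrt{2(2 - y)}} \Bigr)
		- \arcsin \Bigl( \frac{d - x}{\sqrt{2(2 - z)}} \Bigr) .
\end{align*}
If $x = y = 0$ or $x = z = 0$, the four terms cancel in pairs, and $\Psi(d,x,y,z)$ is understood to be $0$ even if the common argument of a pair lies outside $[-1,1]$. This convention is implicit in the original version of \eqref{eq:diagonal}.

\begin{Theorem}[D\"umbgen 2016, Theorem~1]
\label{thm:exact}
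Let at most one of the leverages $H_{11},\ldots,H_{nn}$ be greater than or equal to $1/2$. Then for all $i,j \in \{1,\ldots,n\}$,
\begin{equation}
\label{eq:exact}
	\Ex \bigl( (\hat{R}_i - R_i)(\hat{R}_j - R_j) \bigr)
	\ = \ \frac{1}{2\pi} \sum_{k,\ell=1}^n
		\Psi(\Delta_{k\ell,ij}, H_{k\ell,ij}, H_{kk,ii}, H_{\ell\ell,jj})
\end{equation}
and
\begin{align}
	\nonumber
	\Ex \bigl( (\hat{R}_i - R_i)^2 \bigr) \ = \
	& \frac{1}{2\pi} \sum_{k=1}^n \Bigl( \pi - 2 \arccos \sqrt{H_{kk,ii}/2} \Bigr) \\
	\label{eq:diagonal}
	& + \ \frac{1}{\pi} \sum_{1 \le k < \ell \le n}
		\Psi(1, H_{k\ell,ii}, H_{kk,ii}, H_{\ell\ell,ii}) .
\end{align}
\end{Theorem}

For $n = 2$ and $\bH$ of rank one, \eqref{eq:diagonal} says that two linear forms in $\beps$ whose coefficient vectors enclose an angle $\theta \in (0,\pi/2)$ have different signs with probability $\theta/\pi$. This is Sheppard's identity, so every proof of Theorem~\ref{thm:exact} has to establish that fact in some form. It is the only probabilistic ingredient of ours.

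\paragraph{Small leverages.}
From now on $\eta := \max_i H_{ii}$ and $\bs{1} := (1,\ldots,1)^\top$. All constants implied by $O(\cdot)$ are universal; they do not depend on $n$, $\bH$, $\sigma$ or any indices.

\begin{Theorem}[D\"umbgen 2016, Theorem~2]
\label{thm:approx}
Let $\bH\bs{1} = \bs{1}$. Then for all $i,j \in \{1,\ldots,n\}$, as $\eta \to 0$,
\[
	\Ex \bigl( (\hat{R}_i - R_i)(\hat{R}_j - R_j) \bigr)
	\ = \ \frac{n^2 H_{ij} - n}{2\pi \sqrt{4 - \delta_{ij}}}
		+ O \bigl( n \eta^{1/2} + n^2 \eta^2 \bigr) .
\]
\end{Theorem}

As a by-product, the proof identifies the source of the term $n\eta^{1/2}$ and shows that it is absent for $i \ne j$:

\begin{Corollary}
\label{cor:refined}
In the setting of Theorem~\ref{thm:approx},
\[
	\Ex \bigl( (\hat{R}_i - R_i)(\hat{R}_j - R_j) \bigr)
	\ = \ \frac{n^2 H_{ij} - n}{2\pi \sqrt{4 - \delta_{ij}}}
		+ \frac{\delta_{ij}}{\pi} \sum_{k=1}^n \sqrt{H_{kk,ii}/2}
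		+ O(n^2 \eta^2) .
\]
\end{Corollary}

\paragraph{An example with two groups.}
Split the units into two groups of size $n/2$, and fit one mean to each group. Then $H_{ii} = \eta = 2/n$. Moreover, $H_{kk,ii}$ equals $4/n$ if $k$ and $i$ belong to different groups and $0$ otherwise. Corollary~\ref{cor:refined} gives
\[
	\Ex \bigl( (\hat{R}_i - R_i)^2 \bigr)
	\ = \ \frac{n}{2\pi\sqrt{3}} + \frac{\sqrt{n/2}}{\pi} + O(1) .
\]
Since $n^2\eta^2 = 4$, the term $n\eta^{1/2}$ in Theorem~\ref{thm:approx} cannot be omitted when $i = j$.

\paragraph{The idea behind the approximation.}
In a heuristic discussion, D\"umbgen (2016, Section~3) views the residuals as small perturbations of the errors and treats the perturbations as if they were independent of these errors. If we reverse the roles and view $\beps = \hat{\beps} + \bH\beps$ as a perturbation of $\hat{\beps}$, then independence holds exactly. Two pairwise comparisons are both overturned precisely when two differences of residuals fall into a small rectangle with one corner at the origin. The expected signed area of this rectangle is $H_{k\ell,ij}$, and the factor $1/(2\pi\sqrt{4 - \delta_{ij}})$ is the value of a bivariate Gaussian density at the origin.

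%============================
\section{Technical arguments}
\label{sec:Proofs}
%============================

Ranks are scale invariant, so let $\sigma = 1$. With $D_{ki} := 1_{[\eps_k \le \eps_i]} - 1_{[\hat{\eps}_k \le \hat{\eps}_i]}$ we have $R_i - \hat{R}_i = \sum_k D_{ki}$, whence
\begin{equation}
\label{eq:sum}
	\Ex \bigl( (\hat{R}_i - R_i)(\hat{R}_j - R_j) \bigr)
	\ = \ \sum_{k,\ell=1}^n \Ex(D_{ki} D_{\ell j}) .
\end{equation}
When dealing with a single summand we write $\ba := \be_k - \be_i$ and $\bb := \be_\ell - \be_j$. Note also that $\|\bH\be_m\|^2 = H_{mm}$ for all $m$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
Let $S(\bs{v}) := \mathrm{sign}(\bs{v}^\top\beps)$, and let $\bs{v}, \bs{w} \ne \bs{0}$ enclose the angle $\theta \in [0,\pi]$. The projection of $\beps$ onto a two-dimensional subspace containing $\bs{v}$ and $\bs{w}$ has a uniformly distributed direction, and $S(\bs{v})$, $S(\bs{w})$ differ on two opposite sectors of angle $\theta$. Thus
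\begin{equation}
\label{eq:signs}
	\Ex \bigl( S(\bs{v}) S(\bs{w}) \bigr)
	\ = \ 1 - \frac{2\theta}{\pi}
	\ = \ \frac{2}{\pi} \arcsin \Bigl( \frac{\bs{v}^\top\bs{w}}{\|\bs{v}\| \|\bs{w}\|} \Bigr) .
\end{equation}

Let $k \ne i$ and $\ell \ne j$. Then $\bG\ba \ne \bs{0}$, for otherwise $\bH\ba = \ba$, and the Cauchy--Schwarz inequality would give $1 = (\ba^\top\bH\be_m)^2 \le 2H_{mm}$ for both $m = i$ and $m = k$. Likewise $\bG\bb \ne \bs{0}$. Hence, almost surely,
\[
	4 D_{ki} D_{\ell j}
	\ = \ \bigl( S(\ba) - S(\bG\ba) \bigr) \bigl( S(\bb) - S(\bG\bb) \bigr) .
\]
The vectors $\ba$, $\bb$, $\bG\ba$, $\bG\bb$ have squared norms $2$, $2$, $2 - H_{kk,ii}$, $2 - H_{\ell\ell,jj}$. Further, $\ba^\top\bb = \Delta_{k\ell,ij}$, while $\ba^\top\bG\bb$, $(\bG\ba)^\top\bb$ and $(\bG\ba)^\top\bG\bb$ all equal $\Delta_{k\ell,ij} - H_{k\ell,ij}$. Multiplying out and applying \eqref{eq:signs} we get
\[
	2\pi \Ex(D_{ki} D_{\ell j})
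	\ = \ \Psi(\Delta_{k\ell,ij}, H_{k\ell,ij}, H_{kk,ii}, H_{\ell\ell,jj}) .
\]
If $k = i$ or $\ell = j$, both sides are zero. So \eqref{eq:exact} follows from \eqref{eq:sum}.

For $i = j$, the summands with $k = i$ or $\ell = i$ vanish in \eqref{eq:exact} as well as in \eqref{eq:diagonal}. The other summands of \eqref{eq:exact} are symmetric in $(k,\ell)$ and have $\Delta_{k\ell,ii} = 1 + \delta_{k\ell}$. This yields \eqref{eq:diagonal}, because
\[
	\Psi(2,y,y,y) \ = \ \pi - 2\arcsin\sqrt{1 - y/2} \ = \ \pi - 2\arccos\sqrt{y/2} .
	\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:approx}]
Let $\eta \le 1/16$ and $c := 1/(2\pi\sqrt{4 - \delta_{ij}})$. Since $\bG\bH = \bs{0}$, the jointly Gaussian, centered pairs
\[
	(U,U') \ := \ (\ba^\top\bG\beps, \, \bb^\top\bG\beps)
	\quad\text{and}\quad
	(V,V') \ := \ - (\ba^\top\bH\beps, \, \bb^\top\bH\beps)
\]
are independent. In terms of these,
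\[
	D_{ki} \ = \ 1_{[U \le V]} - 1_{[U \le 0]} ,
	\qquad
	D_{\ell j} \ = \ 1_{[U' \le V']} - 1_{[U' \le 0]} .
\]
By the triangle inequality, $\|\bH\ba\|, \|\bH\bb\| \le 2\eta^{1/2}$. So $V$ and $V'$ have variances at most $4\eta$, and $\Ex(VV') = H_{k\ell,ij}$ has modulus at most $4\eta$.

Call $(k,\ell)$ \textsl{regular} if $k \ne \ell$ and $k,\ell \notin \{i,j\}$. In that case
\[
	\mathrm{Cov} \begin{bmatrix} U \\ U' \end{bmatrix}
	\ = \ \begin{bmatrix} 2 & \delta_{ij} \\ \delta_{ij} & 2 \end{bmatrix}
		- \mathrm{Cov} \begin{bmatrix} V \\ V' \end{bmatrix}
\]
has determinant $4 - \delta_{ij} + O(\eta)$ and eigenvalues at least $1 - 8\eta \ge 1/2$. Hence the density of $(U,U')$ is $g(s,t) = (c + O(\eta)) e^{-q(s,t)}$ with $0 \le q(s,t) \le s^2 + t^2$, and so $g(s,t) = c + O(\eta + s^2 + t^2)$ on the whole plane. Conditioning on $(V,V')$ and using oriented integrals, we obtain
\begin{align}
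	\nonumber
	\Ex(D_{ki} D_{\ell j}) \
	&= \ \Ex \int_0^{V} \!\! \int_0^{V'} g(s,t) \, dt \, ds \\
	\nonumber
	&= \ c \Ex(VV') + O \Bigl( \Ex \bigl( |VV'| (\eta + V^2 + V'^2) \bigr) \Bigr) \\
	\label{eq:rectangle}
	&= \ c H_{k\ell,ij} + O(\eta^2) ,
\end{align}
the last step by H\"older's inequality and $\Ex(V^4), \Ex(V'^4) \le 3(4\eta)^2$.

At most $5n$ pairs are not regular, and for these \eqref{eq:rectangle} holds with remainder $O(\eta^{1/2})$. Indeed, $D_{ii} = 0$, and for $k \ne i$ the variable $U$ has variance at least $1$ and thus a density bounded by $1$, so that
\[
	|\Ex(D_{ki} D_{\ell j})| \ \le \ \Ex|D_{ki}| \ \le \ \Ex|V| \ \le \ 2\eta^{1/2} .
\]
Now the assertion follows from \eqref{eq:sum}, because all rows and columns of $\bH$ sum to one, and therefore $\sum_{k,\ell} H_{k\ell,ij} = n + n^2 H_{ij} - n - n = n^2 H_{ij} - n$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:refined}]
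We keep the notation of the preceding proof and look again at the differences $\Ex(D_{ki} D_{\ell j}) - cH_{k\ell,ij}$ for the non-regular pairs. Since $n\eta \ge \mathrm{trace}(\bH) \ge 1$, total contributions of order $O(1)$ or $O(n\eta)$ are absorbed by $O(n^2\eta^2)$.

If $k = i$ or $\ell = j$, the difference is zero, so let $k \ne i$ and $\ell \ne j$. If $\{k,i\} \ne \{\ell,j\}$, then $d := \ba^\top\bb \in \{-1,0,1\}$. The derivation of \eqref{eq:rectangle} applies with off-diagonal entry $d$ and with $1/(2\pi\sqrt{4 - d^2})$ in place of $c$, so the difference is $O(\eta)$. These pairs contribute $O(n\eta)$ in total.

There remains the case $\{k,i\} = \{\ell,j\}$. For $i \ne j$ this is the single pair $(k,\ell) = (j,i)$, which contributes $O(1)$. For $i = j$ these are the pairs with $k = \ell \ne i$. Here $U$ has variance $2 + O(\eta)$, so its density at $s$ is $(4\pi)^{-1/2} + O(\eta + s^2)$. Conditioning on $V \sim \mathcal{N}(0,H_{kk,ii})$ gives
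\[
	\Ex(D_{ki}^2) \ = \ \Ex|D_{ki}|
	\ = \ \frac{\Ex|V|}{\sqrt{4\pi}} + O(\eta^{3/2})
	\ = \ \frac{\sqrt{H_{kk,ii}/2}}{\pi} + O(\eta^{3/2}) .
\]
As $cH_{kk,ii} = O(\eta)$ and $H_{ii,ii} = 0$, these pairs contribute $\pi^{-1} \sum_{k=1}^n \sqrt{H_{kk,ii}/2} + O(n\eta)$.
\end{proof}

\section*{References}

\begin{description}
\item[\normalfont\textsc{D\"umbgen, L.} (2016).]
(Ab)Using regression for data adjustment. Technical Report 78, Institute of Mathematical Statistics and Actuarial Science, University of Bern. arXiv:1202.1964 (first version February 2012).

\item[\normalfont\textsc{Goemans, M.X.} and \textsc{Williamson, D.P.} (1995).]
Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \textsl{Journal of the ACM} \textbf{42}, 1115--1145.

\item[\normalfont\textsc{Moran, P.A.P.} (1948).]
Rank correlation and product-moment correlation. \textsl{Biometrika} \textbf{35}, 203--206.

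\item[\normalfont\textsc{Rice, S.O.} (1945).]
Mathematical analysis of random noise, Parts III and IV. \textsl{Bell System Technical Journal} \textbf{24}, 46--156.

\item[\normalfont\textsc{Sheppard, W.F.} (1899).]
On the application of the theory of error to cases of normal distribution and normal correlation. \textsl{Philosophical Transactions of the Royal Society of London A} \textbf{192}, 101--167.
\end{description}

\end{document}
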